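\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\sys}{\mathcal{X}}
\newcommand{\ts}{\Upsilon_{\sys}}
\newcommand{\inst}{\mathsf{inst}}
\newcommand{\muL}{\ensuremath{\mu\mathcal{L}^{@}}}
\newcommand{\muLp}{\ensuremath{\mu\mathcal{L}^{@}_{p}}}
\newcommand{\DIAM}{\langle{-}\rangle}
\newcommand{\obj}{\mathit{obj}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\ext}[1]{\|#1\|}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Short Proof of Decidability for State-Bounded,\\
Densely-Ordered Relational Multiagent Systems}
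\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the verification of relational multiagent systems (RMASs) that are
state-bounded and whose data types carry only equality and, possibly, a dense
total order. Calvanese, Delzanno, and Montali reduced their verification
against a persistence-preserving first-order $\mu$-calculus to finite-state
model checking, by four successive transformations. We give a short,
self-contained proof with a single one: take a state together with the values
of the variables of the property, and replace each data object by its rank.
The result is a finite transition system on which quantifiers act as ordinary
modalities. The proof needs neither the persistence restriction nor knowledge
of the bound.
\end{abstract}

\section{Introduction}

We consider \emph{relational multiagent systems} (RMASs), introduced by
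\citet{CDM15}. Each agent of an RMAS owns a typed relational database, which it
updates upon sending or receiving a message. Updates may call external
services that return new values, so there are in general infinitely many
states.

When data can only be tested for equality, branching-time first-order
properties become decidable under \emph{state-boundedness}, i.e., a uniform
limit on the number of objects stored at any one time \citep{BLP12,BCDDM13}.
The main result of \citet[Theorem~5.3]{CDM15} extends this to dense orders and
the logic \muLp. Its proof
\begin{inparaenum}[\it (i)]
\item compiles facets away;
\item prunes the system to make it finite-branching;
\item replaces the orders by database relations; and
\item recycles forgotten objects.
\end{inparaenum}
Steps \emph{(ii)} and \emph{(iv)} are justified by adapting the bisimulation
arguments of \citet{BCDDM13}. Step \emph{(iv)} relies on \emph{persistence}: a
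property may follow an object only while the system keeps it.

We prove the same theorem without these steps. We pair each state with a
valuation of the variables of the property, and keep only the \emph{ranks} of
the objects in the pair. By density, the ranks tell us where a further object
can fall. This one fact handles both service calls and quantifiers. An object
keeps a rank as long as a variable refers to it, so persistence plays no role.
Correctness is then one induction on the property, and uses no earlier
abstraction or decidability result for data-aware systems.

The ingredients are classical. Lemma~\ref{lem:guess} is the extension step of
the back-and-forth argument for dense orders. Abstraction by relative order is
standard in constraint databases \citep{KKR95}, and the ``densely ordered
commitments'' of \citet{CDM15} apply it to the results of service calls.
Reading a quantifier as a modality comes from cylindric modal logic
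\citep{Ven95}. That persistence can be dropped was shown, for data with
equality only, by \citet{CDMP18}. The closest work in spirit is that of
\citet{KL19}, who decide a $\mu$-calculus over orbit-finite models built from
ordered atoms. Our contribution is the direct proof obtained by combining
these ideas.

\section{Relational Multiagent Systems}

This section and the next recall the setting of \citet{CDM15}. An RMAS $\sys$
consists of finitely many data types, facets, services, messages, and agent
specifications. A finite \emph{initial data domain} $\Delta_0$ contains every
data object that they mention.

\subsection{Data Types and Facets}
\label{sec:types}

Each \emph{data type} $T$ has an infinite domain $\Delta_T$ of \emph{data
objects}, and distinct types have disjoint domains. We deal with
\emph{densely-ordered} RMASs, where the only relations on a type are equality
and, possibly, a dense total order $<$. Agent names and specification names
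are two types with equality only.

A \emph{facet} restricts a type by a Boolean combination of comparisons among
one variable and objects of $\Delta_0$, such as $0<x\land x<18$. Facets are
attached to the components of relations and messages, to action parameters,
and to the inputs and output of each \emph{service}. A tuple \emph{conforms} if
each component satisfies its facet, and a database conforms if all its tuples
do.

As input to an algorithm, $\sys$ includes the order among the objects of
$\Delta_0$. We allow any dense total order, countable or not. If an order has
endpoints, unlike $\mathbb{Q}$ and $\mathbb{R}$, then the input names them and
we count them in $\Delta_0$.

\subsection{Agent Specifications}

A \emph{query} is a typed first-order formula over database relations and
comparisons, with constants from $\Delta_0$. Quantifiers range over whole
types. Quantification over the active domain is a special case, obtained by
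relativization.

An \emph{agent specification} has a finite database schema, an initial
database over $\Delta_0$, and finitely many of each of the following:
\begin{compactitem}
\item \emph{constraints}, which are closed queries;
\item \emph{communicative rules}
  ``$Q(t,\vec x)$ \textbf{enables} $M(\vec x)$ \textbf{to} $t$'', where $Q$ is
  a query and $M$ a message;
\item \emph{actions} $\alpha(\vec p)$, each a finite set of \emph{effects}
  ``$Q(\vec p,\vec x)\rightsquigarrow\textbf{add}\ A,\ \textbf{del}\ D$'',
  where $A$ and $D$ are finite sets of facts over $\vec p$, $\vec x$, and
  constants, and $A$ may also contain service calls on such terms;
\item \emph{update rules}
  ``\textbf{on} $M(\vec x)$ \textbf{to}/\textbf{from} $t$ \textbf{if} $Q$
  \textbf{then} $\alpha(\vec y)$'', where $\vec y$ and the free variables of
  $Q$ are among $\vec x,t$.
\end{compactitem}
The queries of communicative rules and effects are domain-independent. Hence
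their answers contain only constants, actual parameters, and objects of the
queried database.

A distinguished \emph{institutional agent} $\inst$ is always active. Its
relation $\mathit{Agent}$ stores agent names, and its relation
$\mathit{hasSpec}$ lists the \emph{active} agents, each with its
specification.

\section{Verification}
\label{sec:ver}

A \emph{state} maps the name of each active agent to a finite database. In the
initial state $s_0$, these are the initial databases of $\inst$ and of the
agents that it initially lists. We write $s\to s'$ if $s'$ is a possible result
of the following stages \citep[Figure~1]{CDM15}:
\begin{compactenum}[(1)]
\item Choose an active sender, one of its communicative rules, and an answer
  to the query of that rule, such that the target is active and the message
  conforms.
\item For the sender and the target, collect the actions invoked by the
  matching update rules whose condition holds. Keep those whose parameters
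  conform.
\item Instantiate the effects of these actions with all answers to their
  queries in $s$. Perform the deletions, then the additions, to obtain a
  candidate database for each of the two agents.
\item If the input of a service call in the candidates does not conform, stop
  without a result. Otherwise, for each distinct call choose any object in its
  output facet, and substitute it for the call.
\item Each of the two agents adopts its candidate if this conforms and
  satisfies the constraints of the agent. Otherwise it keeps its old
  database.\footnote{If the sender is also the target, the cited figure lets
  the sender's update prevail. Our proof is the same if the two sets of
  actions are merged instead.}
\item Read the active agents from the resulting database of $\inst$. Agents
  that are no longer listed are dropped. A new agent gets the initial database
  of its specification, plus a fact recording its name.
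\end{compactenum}
The transition system $\ts$ consists of the set $\Sigma$ of states reachable
from $s_0$, with the relation $\to$.

\head{The Verification Logic.}
Properties use queries with \emph{located} atoms $R(\vec x)@a$. Such an atom
holds in a state if $\inst$ stores $\mathit{Agent}(a)$ and $a$ has a database
containing $R(\vec x)$. With $Q$ ranging over these queries, the logic \muL{} is
\[
\Phi ::= Q \mid \neg\Phi \mid \Phi_1\land\Phi_2 \mid \exists x.\Phi \mid
\DIAM\Phi \mid Z \mid \mu Z.\Phi,
\]
where $Z$ occurs in the body of $\mu Z.\Phi$ only under an even number of
negations. As usual, $[-]\Phi$ stands for $\neg\DIAM\neg\Phi$. The logic
\muLp{} is the fragment in which quantifiers and modalities are guarded by
queries $\textsc{live}_T(x)$, stating that the objects concerned are currently
stored. We never use these guards.

Let $v$ be a \emph{valuation}, i.e., a type-respecting map from individual
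variables to objects, and let $V$ map predicate variables to subsets of
$\Sigma$. Following \citet{BCDDM13}, the extension
$\ext{\Phi}_{v,V}\subseteq\Sigma$ interprets $\neg$ and $\land$ as complement
and intersection, and
\begin{align*}
\ext{Q}_{v,V} &= \set{s\mid Q\text{ holds in $s$ under }v}, &
\ext{Z}_{v,V} &= V(Z),\\
\ext{\DIAM\Phi}_{v,V} &= \set{s\mid s\to s'\text{ for some }
  s'\in\ext{\Phi}_{v,V}}, &
\ext{\exists x.\Phi}_{v,V} &= \textstyle\bigcup_d\ext{\Phi}_{v[x/d],V}.
\end{align*}
Here and below, $d$ in $v[x/d]$ ranges over the type of $x$. Finally,
$\ext{\mu Z.\Phi}_{v,V}$ is the least fixpoint of the monotone map
$S\mapsto\ext{\Phi}_{v,V[Z/S]}$. For fixed $V$, an extension depends on $v$
only through the individual variables that occur free in the formula. For
closed $\Phi$, we write $\ts\models\Phi$ if $s_0$ is in the extension of
$\Phi$.

\section{Decidability of Verification}

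An RMAS is \emph{state-bounded} if there is a number $N$ such that, in every
reachable state, each agent database contains at most $N$ objects. Since
\muLp{} is a fragment of \muL, the following includes the main theorem of
\citet{CDM15}.

\begin{theorem}
\label{thm:main}
From a state-bounded, densely-ordered RMAS $\sys$ and a closed \muL{} property
$\Phi$, one can compute a finite transition system $\Theta$ and a
propositional $\mu$-calculus formula $\Phi^\circ$ such that
\[
\ts\models\Phi \quad\text{if and only if}\quad \Theta\models\Phi^\circ .
\]
In particular, verification of such properties over such systems is decidable.
The bound $N$ need not be given.
\end{theorem}

We first show that $\sys$ can be executed on ranks, then build $\Theta$, and
finally translate $\Phi$.

Two conventions save case distinctions, and affect neither $\ts$ nor the
meaning of $\Phi$. First, we give each equality-only type a dense order without
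endpoints, which $\sys$ and $\Phi$ never mention.\footnote{An infinite set
$\Delta$ is in bijection with $\Delta\times\mathbb{Q}$, which can be ordered
lexicographically. After a permutation of $\Delta$, the objects of $\Delta_0$
come in any order we like. The algorithm needs nothing else about this order.}
Second, we fix a finite set $C\supseteq\Delta_0$ of \emph{constants} by adding
one object of each type that has none in $\Delta_0$. We list $C$ as a tuple
$\vec c$.

\head{Executing an RMAS on Ranks.}
An \emph{expression} is anything built from data objects and symbols, such as
relation names, by forming tuples and finite sets. Databases, states,
valuations of finitely many variables, and the intermediate results of stages
(1)--(6) are all expressions. Let $\obj(e)$ consist of the constants and the
objects occurring in the expression $e$. The \emph{rank} of $d\in\obj(e)$ is
$(T,i)$ if $d$ is the $i$-th smallest element of $\obj(e)\cap\Delta_T$. The
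\emph{pattern} $[e]$ is obtained from $\tup{\vec c,e}$ by replacing every
object with its rank. We abbreviate $[\tup{e_1,e_2}]$ to $[e_1,e_2]$.

A nondeterministic operation on expressions \emph{runs on patterns} if the set
\[
\set{\,[e'] \mid e'\text{ is a possible result of the operation on }e\,}
\]
is finite and can be computed from $[e]$ alone. In particular, this set is the
same for all expressions with pattern $[e]$. Such operations can therefore be
chained, by feeding each resulting pattern to the next operation, and no result
is lost or invented in doing so.

A computation that only \emph{copies, compares, and discards} objects of
$\obj(e)$ runs on patterns. Indeed, ranking is injective and preserves types
and order, and $[e]$ records the ranks of the constants. So we can do the same
computation on the ranks, and then renumber the remaining ranks of each type
consecutively. The next lemma deals with the introduction of an object.

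\begin{lemma}
\label{lem:guess}
For each type $T$, the operation that turns $e$ into $\tup{e,d}$, for an
arbitrary $d\in\Delta_T$, runs on patterns.
\end{lemma}

\begin{proof}
Let $d_1<\dots<d_n$ be the elements of $\obj(e)\cap\Delta_T$, where $n\geq 1$.
They cut $\Delta_T$ into $n$ points and $n+1$ open intervals. The pattern
$[e,d]$ is determined by $[e]$ and the piece containing $d$. If $d=d_i$, then
$d$ gets rank $(T,i)$. If $d$ lies in the interval with exactly $i$ of the
points below it, then $d$ gets rank $(T,i+1)$, and each old rank $(T,j)$ with
$j>i$ becomes $(T,j+1)$.

It remains to tell which intervals are nonempty. Those between two points are,
by density. Since endpoints are constants, the interval below $d_1$ is empty
exactly when $T$ has a least element, and the one above $d_n$ is empty exactly
when $T$ has a greatest element.
\end{proof}

\begin{lemma}
\label{lem:query}
Let $e$ contain, at given positions, a database or a state, and values for the
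free variables of a query $Q$ over it. Whether $Q$ holds can be computed from
$Q$ and $[e]$.
\end{lemma}

\begin{proof}
We use induction on $Q$. An atom, located or not, is evaluated by comparing
objects of $\obj(e)$, and Boolean connectives are immediate. For
$\exists x.Q'$, list the patterns $[e,d]$ by Lemma~\ref{lem:guess}. By
induction we can check whether $Q'$ holds for one of them, with $d$ as the
value of $x$.
\end{proof}

\begin{lemma}
\label{lem:step}
The operation that turns $\tup{s,v}$ into $\tup{s',v}$, where $s\to s'$ and $v$
is a valuation of finitely many variables, runs on patterns.
\end{lemma}

\begin{proof}
We perform stages (1)--(6) on a working expression $e$, which starts as
$\tup{s,v}$ and to which we append every intermediate result. Rule conditions,
constraints, and conformance tests are queries, so Lemma~\ref{lem:query}
decides them. By domain independence, the answers needed in stages (1) and (3)
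are found by applying that lemma to the finitely many candidate tuples over
$\obj(e)$. Hence stage (1) offers finitely many choices, and stage (4) involves
finitely many calls. We go through these calls in lexicographic order, apply
Lemma~\ref{lem:guess} once for each, and reject results outside the output
facet.

What is left is to instantiate actions and facts, take unions and differences,
substitute results for calls, select the old or the candidate databases, create
and drop agents, and finally erase everything but $\tup{s',v}$. All of this
only copies, compares, and discards objects of $\obj(e)$.
\end{proof}

\begin{example}
In the ticket protocol of \citet{CDM15}, a constraint forces each new ticket to
exceed the pending ones. Suppose that $0$ is the only real constant, tickets
$2.5$ and $7$ are pending, and $v(x)=7$. Omitting the type, the tickets have
ranks $2$ and $3$, and $x$ points to rank $3$. Lemma~\ref{lem:guess} gives
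seven positions for a new ticket, and only the topmost satisfies the
constraint. Once that ticket is added and $2.5$ is removed, the pending tickets
again have ranks $2$ and $3$, but $x$ points to rank $2$. If $7$ is removed as
well, it still has a rank, because it occurs in $v$.
\end{example}

\head{The Finite System.}
We treat the queries in $\Phi$ as atoms, and rename bound variables so that
none is quantified twice. Let $\Var$ be the set of individual variables
quantified outside the queries. From now on, valuations have domain $\Var$. The
set of states of $\Theta$ is
\[
P=\set{\,[s,v]\mid s\in\Sigma,\ v\text{ a valuation}\,}.
\]
The initial state is $[s_0,v_0]$, for a fixed valuation $v_0$ with values in
$C$. There is one transition relation for the steps of $\sys$, one for each
$x\in\Var$, and one proposition for each query $Q$ of $\Phi$:
\begin{compactenum}[(a)]
\item the step-successors of $[s,v]$ are the patterns $[s',v]$ with $s\to s'$;
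\item the $x$-successors of $[s,v]$ are the patterns $[s,v[x/d]]$;
\item the proposition $Q$ is true at $[s,v]$ if and only if $Q$ holds in $s$
  under $v$.
\end{compactenum}
By Lemmas~\ref{lem:step}, \ref{lem:guess}, and~\ref{lem:query}, respectively,
these data are computable from the pattern $[s,v]$. Thus $\Theta$ is well
defined, and (a)--(c) hold for \emph{every} $s\in\Sigma$ and every $v$.

\begin{lemma}
\label{lem:finite}
If $\sys$ is state-bounded, then $\Theta$ is finite and can be computed from
$\sys$ and $\Phi$.
\end{lemma}

\begin{proof}
The names of the active agents are stored by $\inst$. So a reachable state has
at most $N$ agents, and at most $N^2$ objects. Every rank $(T,i)$ in a pattern
of $P$ thus has $i\leq|C|+N^2+|\Var|$. Only finitely many states and valuations
can be written with these ranks and the schemas of $\sys$, so $P$ is finite.

The pattern $[s_0,v_0]$ is known, as it involves only constants. Every
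$[s,v]\in P$ is reachable from it: follow a run from $s_0$ to $s$ using (a),
then set the variables one at a time using (b). A graph search from
$[s_0,v_0]$ therefore halts and returns $\Theta$, without using $N$.
\end{proof}

\head{Quantifiers as Modalities.}
For a subformula $\Psi$ of $\Phi$, let $\Psi^\circ$ be obtained by reading each
query as a proposition and replacing each remaining $\exists x$ by the modality
$\tup{x}$. This is a formula of the propositional $\mu$-calculus \citep{Koz83},
in which $\DIAM$ refers to step-successors and $\tup{x}$ to $x$-successors. We
write $\sem{\Psi^\circ}_W\subseteq P$ for its usual extension in $\Theta$, where
$W$ maps predicate variables to subsets of $P$. To compare the two semantics,
we put, for $U\subseteq P$,
\[
U_v=\set{s\in\Sigma\mid[s,v]\in U},
\qquad\text{and}\qquad W_v(Z)=W(Z)_v .
\]

\begin{lemma}
\label{lem:truth}
Let $\Psi$ be a subformula of $\Phi$, and suppose that
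\begin{equation}
W_{v[x/d]}=W_v\quad\text{for all $v$ and $d$, and all $x\in\Var$ quantified in
$\Psi$.}
\tag{$*$}
\end{equation}
Then $(\sem{\Psi^\circ}_W)_v=\ext{\Psi}_{v,W_v}$ for every valuation $v$.
\end{lemma}

\begin{proof}
We use induction on $\Psi$, noting that $(*)$ passes to subformulae. The claim
holds for $Q$ by (c), and for $Z$ by definition. The map $U\mapsto U_v$ commutes
with complement and intersection, which settles $\neg$ and $\land$.

Let $\Psi=\DIAM\Psi_1$. By (a), we have $[s,v]\in\sem{\Psi^\circ}_W$ exactly
when $s\to s'$ for some $s'$ in $(\sem{\Psi_1^\circ}_W)_v$. By induction, this
set is $\ext{\Psi_1}_{v,W_v}$.

Let $\Psi=\exists x.\Psi_1$. Using (b), the induction hypothesis, and $(*)$, in
this order,
\[
(\sem{\Psi^\circ}_W)_v
=\bigcup_d(\sem{\Psi_1^\circ}_W)_{v[x/d]}
=\bigcup_d\ext{\Psi_1}_{v[x/d],W_{v[x/d]}}
=\bigcup_d\ext{\Psi_1}_{v[x/d],W_v}
=\ext{\Psi}_{v,W_v}.
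\]

Let $\Psi=\mu Z.\Psi_1$, and put $F_v(S)=\ext{\Psi_1}_{v,W_v[Z/S]}$. A variable
$x$ quantified in $\Psi_1$ is not free in $\Psi_1$, because $\Phi$ is closed and
quantifies $x$ only once. Together with $(*)$, this gives $F_{v[x/d]}=F_v$ for
every such $x$. Consider the approximants $U^0=\emptyset$ and
$U^{i+1}=\sem{\Psi_1^\circ}_{W[Z/U^i]}$ in $\Theta$. We claim that
\[
(U^i)_v=F_v^{\,i}(\emptyset)\quad\text{for all }v .
\]
This is clear for $i=0$. If it holds for $i$, then $W[Z/U^i]$ satisfies $(*)$
for $\Psi_1$, since $F_{v[x/d]}=F_v$. The induction hypothesis on $\Psi_1$ then
gives $(U^{i+1})_v=F_v((U^i)_v)$, which is the claim for $i+1$.

As $P$ is finite, $U^n=U^{n+1}=\sem{\Psi^\circ}_W$ for some $n$. Hence
$(U^n)_v=F_v^{\,n}(\emptyset)$ is a fixpoint of $F_v$. By monotonicity it is
contained in every fixpoint of $F_v$, so it equals $\ext{\Psi}_{v,W_v}$.
\end{proof}

Now apply Lemma~\ref{lem:truth} to $\Phi$ and $v_0$, with $W(Z)=\emptyset$ for
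all $Z$, so that $(*)$ holds trivially. It says that $s_0$ satisfies $\Phi$ if
and only if $[s_0,v_0]$ satisfies $\Phi^\circ$. Together with
Lemma~\ref{lem:finite}, this proves Theorem~\ref{thm:main}.\qed

\section{Conclusion}

Verification of state-bounded, densely-ordered RMASs reduces to finite-state
model checking by one operation, the replacement of objects with ranks. Density
is used only in Lemma~\ref{lem:guess}, and state-boundedness only in
Lemma~\ref{lem:finite}. The former lemma fails over $\mathbb{Z}$, where ranks do
not reveal whether an interval is empty. This agrees with the undecidability
result of \citet{CDM15} for types with a successor relation. Their reduction
and ours produce different finite systems. Theirs is a relational system that
serves all \muLp{} properties. Ours is propositional and covers \muL, but it
depends on the variables and queries of the property.

In the language of sets with atoms, patterns over $\mathbb{Q}$ are the orbits
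under the order automorphisms that fix the constants. This connects our proof
to the model checking theorem of \citet[Theorem~5.1]{KL19}, and to the
quotients of parity games that \citet{BT26} use for pure names. To apply the
former to an RMAS, one would still have to compute an orbit-finite presentation
of its transition system, which is the work of
Lemmas~\ref{lem:guess}--\ref{lem:finite}, and to translate the property.
Lemma~\ref{lem:truth} takes the place of that theorem and of its apparatus of
supports and orbit-finite formulae. Finite abstractions for typed data were
also developed by \citet{Bel14}, for temporal-epistemic properties of auctions.
We have not considered epistemic operators here.

\end{document}
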